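# Optimal Mergeable Range Queries in High-Dimensional Euclidean Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider approximate ball queries for a *mergeable* function on a dynamic set of $n$ points in $\mathbb R^d$. A query $q$ asks for the summary of a set that contains every point within distance $1$ of $q$ and no point beyond distance $\Gamma$. Bhattacharya, Costa, Farokhnejad, Jiang, Jin and Lou built such a structure from consistent hashing for their dynamic $k$-means algorithm. Even with the best known hashing, it merges $n^{O(1/\Gamma)}$ summaries per query, while near neighbor search costs only $n^{O(1/\Gamma^2)}$.

We determine the optimal number of merges, over all structures that treat summaries as black boxes. The best product of update cost and query cost is
$$n^{\Theta\left(1/(\Gamma\sqrt{\log\Gamma})\right)}$$
up to polylogarithmic factors. In terms of the dimension, it is $\left(\frac{\Gamma+1}{\Gamma-1}\right)^d$ up to a factor $O(d\log d\log n)$. Thus the exponent $1/\Gamma$ can be improved, but counting every point exactly once is polynomially harder than finding a near neighbor. The lower bounds allow randomization, amortization and unlimited memory.

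## 1 Introduction

A function of point sets is *mergeable* if a summary of the union of two disjoint sets can be computed from summaries of the two sets. Sums, moments, linear sketches and coresets are examples. A *range structure with gap $\Gamma$* maintains a set $X\subseteq\mathbb R^d$ of at most $n$ points under insertions and deletions. Given $q\in\mathbb R^d$, it returns the summary of some set $B$ with
$$\mathrm{Ball}_X(q,1)\subseteq B\subseteq \mathrm{Ball}_X(q,\Gamma). \tag{1}$$
We write $t_u$ and $t_q$ for the amortized number of merges per update and per query.

Bhattacharya et al. [BCF+25] use such a structure as a main component of their fully dynamic algorithm for Euclidean $k$-means. They partition the space by *consistent hashing*, keep a summary of each bucket, and merge the buckets that meet the query ball. Up to polynomial factors, their hash gives $t_q=2^{O(d/\Gamma^{2/3})}$, and the slower hashes of [Fil20, CFJ+22] give $t_q=2^{O(d/\Gamma)}$. After dimension reduction the latter bound is $n^{O(1/\Gamma)}$, which is also achievable in an arbitrary metric space [Fil20].

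In [BCF+25], approximate nearest neighbor search is derived from the same structure, with the remark that specialized techniques may give it a better tradeoff. Indeed, for functions that tolerate duplicates, such as a maximum or an arbitrary representative, locality-sensitive hashing (LSH) costs only $n^{O(1/\Gamma^2)}$ (see Section 1.2). This raises a question about the general structure.

> *Is the exponent $1/\Gamma$ an artifact of consistent hashing, or is it the price of counting each point exactly once?*

We show that the optimal exponent is neither $1/\Gamma$ nor $1/\Gamma^2$.

**Theorem 1.1.** *Let $n\ge2$ and $\Gamma\ge 2$.*

1. *In every dimension, there is a deterministic range structure with gap $\Gamma$, $t_u=O(\log n)$ and $t_q=O(\log^{5/2}n)\cdot n^{O(1/(\Gamma\sqrt{\log\Gamma}))}$.*
2. *If $d\ge\log n$, every range structure with gap $\Gamma$ has $t_ut_q\ge \frac1{256}\, n^{\Omega(1/(\Gamma\sqrt{\log\Gamma}))}$.*

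In particular, the smallest gap that allows polylogarithmic cost is $\Theta(\log n/(\log\log n)^{3/2})$. When duplicates are tolerated, gap $\sqrt{\log n}$ is enough.

As a function of the dimension, we obtain the exact base of the exponential.

**Theorem 1.2.** *Let $d\ge5$, $\Gamma\ge2$ and $\kappa:=\frac{\Gamma+1}{\Gamma-1}$.*

1. *There is a deterministic range structure with gap $\Gamma$, $t_u=O(\log n)$ and $t_q=O(d\log d)\cdot\kappa^d$.*
2. *If $n\ge(50d^3)^d$, every range structure with gap $\Gamma$ has $t_ut_q=\Omega(\kappa^{d})$.*

The first item follows from a standard random covering. The second says that bucketing is optimal, including the constant in the exponent. Overlapping buckets, hierarchies and rebuilding cannot improve it.

Both theorems count merges. The hash behind Theorem 1.1 depends on the data, and we do not claim that it can be maintained in sublinear running time. The lower bounds concern structures that work for every mergeable function. They do not rule out faster algorithms for a particular function, or for $k$-means itself.

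### 1.1 Technical Contributions

**Lower Bounds via Waves.** The known lower bounds for consistent hashing compare the volume of a bucket with that of its neighborhood [Fil20]. They do not extend to overlapping sets, as LSH shows. A general lower bound must use the fact that each nearby point is counted *exactly* once.

Let $M$ be the $0/1$ matrix of answers, with a row for each query and a column for each point. A cheap structure makes the trace norm of $M$ small. Suppose that $W$ is supported on pairs at distance at most $1$ and has row sums $\lambda$. Then $\langle W,M\rangle=\lambda|X|$, whatever the structure does at distances between $1$ and $\Gamma$. We take $W$ to be a discrete version of the wave operator $\cos\sqrt{L-a^2}$, where $L$ is a Laplacian. This operator is local, it multiplies constants by $\cosh a$, and it has norm at most $1$ on frequencies above $a$. The frequencies below $a$ are too few to correlate with the sparse matrix $M$. For the sharp bound in Theorem 1.2, we replace the cosine by a cross product of Bessel functions.

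**The Factor $\sqrt{\log\Gamma}$.** There are $\log\Gamma$ distance scales between $1$ and $\Gamma$. At one of them, half of the points see a neighborhood of dimension $O(\log n/\log\Gamma)$. We threshold a Gaussian process to find a bucket that expands slowly at this scale, and then descend to scale $1$ by region growing. The matching hard instance is a product of subdivided hypercubes, each of dimension $\Theta(\log\Gamma)$.

### 1.2 Related Work

Consistent hashing [CFJ+22] is also known as sparse partition [JLN+05]. Filtser [Fil20] showed that for any partition of $\mathbb R^d$ into parts of diameter $\Gamma$, some unit ball meets $(1+\frac1{2\Gamma})^d$ parts. He also showed that the corresponding bound for general $n$-point metrics is $n^{\Theta(1/\Gamma)}$, up to a logarithmic factor.

The bound for functions that tolerate duplicates follows from LSH [AI06]. Every $n$-point Euclidean set has a random partition into parts of diameter $\Gamma-1$ that keeps any pair at distance at most $2$ together with probability $n^{-O(1/\Gamma^2)}$ [FN22]. One stores $n^{O(1/\Gamma^2)}\log n$ such partitions, picks one point of the query ball, and merges the parts containing it.

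Arya, Malamatos and Mount [AMM06] showed that idempotence affects space–time tradeoffs for $(1+\varepsilon)$-approximate ball queries in fixed dimension. Static approximate range counting in high dimension is studied in [CLM08, KP26]. Our model and the charging argument of Lemma 3.6 follow Fredman [Fre81]. Matrix methods for range searching lower bounds appear in [Cha98, Lar14].

We also borrow finite propagation speed [CGT82] and its discrete form through Chebyshev polynomials [Car85], telescoping volume ratios [FRT04], Gaussian threshold rounding [KMS98], and region growing [Awe85, LS93].

## 2 Notations and Preliminaries

**The Model.** Each insertion creates a new *token*. A *summary* is a formal multiset of tokens, and each token is a summary by itself. A *merge* creates the multiset sum of two existing summaries, which remain available. All other computation and all memory are free.

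A query must return a summary consisting of the current tokens of a set $B$ that satisfies (1), each exactly once. It may instead report that $B=\emptyset$ when (1) permits this. A structure has costs $t_u,t_q\ge1$ if every sequence of $N_u$ updates and $N_q$ queries, starting from the empty set, takes at most $N_ut_u+N_qt_q$ merges in expectation.

**Notations.** Balls are closed, $\mathrm{Ball}_X(q,r):=X\cap\mathrm{Ball}(q,r)$, and $\log$ has base $2$. Constants in asymptotic notation are absolute.

We write $\|M\|$, $\|M\|_F$ and $\|M\|_*$ for the operator, Frobenius and trace norms, and $\langle W,M\rangle$ for the entrywise inner product. Recall that $\langle W,M\rangle\le\|W\|\|M\|_*$ and $\|M\|_*=\min_{M=AB}\|A\|_F\|B\|_F$.

**Definition 2.1 (Consistent Hashing).** A *$(\Gamma,\Lambda)$-hash* of $X\subseteq\mathbb R^d$ is a partition of $X$ into buckets of diameter at most $\Gamma$ such that every unit ball in $\mathbb R^d$ meets at most $\Lambda$ buckets.

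**Definition 2.2 (Answer Matrix).** For a finite set $X$, a matrix $M\in\{0,1\}^{X\times X}$ is an *answer matrix* if $M(q,x)=1$ whenever $\|q-x\|\le1$, and $M(q,x)=0$ whenever $\|q-x\|>\Gamma$. Let $\tau_\Gamma(X)$ be the minimum of $\|M\|_*/|X|$ over all answer matrices.

**Gaussian Processes.** Let $(G_y)_{y\in T}$ be a finite centered Gaussian process with unit variances. Let $N(\varepsilon)$ be the covering number of $T$ in the metric $(\mathbb E(G_x-G_y)^2)^{1/2}$. We use Dudley's inequality and the Borell–TIS inequality [AT07, Theorems 1.3.3 and 2.1.1]:
$$\mathbb E\max_T G\le O(1)\int_0^\infty\!\sqrt{\ln N(\varepsilon)}\,d\varepsilon,\qquad \Pr\big[\max_TG\ge\mathbb E\max_TG+u\big]\le e^{-u^2/2}\quad(u\ge0).$$

**Fact 2.3 (Finite Propagation).** *Let $k$ be an even entire function with $|k(z)|=O(e^{R|\mathrm{Im}\,z|})$, and let $a\ge0$. Then $\xi\mapsto k(\sqrt{\|\xi\|^2-a^2})$ is the Fourier transform of a distribution supported in $\mathrm{Ball}(0,R)$.*

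This follows from the Paley–Wiener–Schwartz theorem [Hör90, Theorem 7.3.1] and the inequality $|\mathrm{Im}(\sum_j\zeta_j^2)^{1/2}|\le\|\mathrm{Im}\,\zeta\|$, applied with an extra coordinate $ia$.

**Organization.** Section 3 states four geometric lemmas and derives the theorems from them. Section 4 constructs the hashes. Sections 5 and 6 construct the hard point sets.

## 3 Main Lemmas: Proof of Theorems 1.1 and 1.2

**Lemma 3.1 (Hashing $n$ Points).** *For $n\ge2$ and $\Gamma\ge8$, every Euclidean set of at most $n$ points has a $(\Gamma,\Lambda)$-hash with $\Lambda=O(\log^{3/2}n)\cdot n^{O(1/(\Gamma\sqrt{\log\Gamma}))}$.*

**Lemma 3.2 (Hashing $\mathbb R^d$).** *For $d\ge5$ and $\Gamma\ge2$, the space $\mathbb R^d$ has a $(\Gamma-1,\ O(d\log d)\kappa^d)$-hash.*

**Lemma 3.3 (Hard Set of $n$ Points).** *For $n\ge2$ and $\Gamma\ge2$, there is a set $X$ of at most $n$ points, in dimension at most $\log n$, with $\tau_\Gamma(X)\ge\frac14n^{\Omega(1/(\Gamma\sqrt{\log\Gamma}))}$.*

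**Lemma 3.4 (Hard Set in $\mathbb R^d$).** *For odd $d\ge5$ and $\Gamma\ge2$, there is a set $X\subseteq\mathbb R^d$ of at most $(50d^3)^d$ points with $\tau_\Gamma(X)\ge\frac1{25}\kappa^{(d-1)/2}$.*

### 3.1 The Upper Bounds

Given a $(\Gamma-1,\Lambda)$-hash, store each bucket in a balanced tree whose nodes hold the summaries of their subtrees. An update takes $O(\log n)$ merges. As in [BCF+25], a query merges the roots of the buckets that meet $\mathrm{Ball}(q,1)$. These buckets lie inside $\mathrm{Ball}(q,\Gamma)$. With Lemma 3.2, this proves item 1 of Theorem 1.2.

The hash of Lemma 3.1 depends on the points, so we use the logarithmic method [BS80]. Inserted points are grouped into blocks whose sizes are distinct powers of two. After every $n$ insertions, all current points are moved into one additional block.

Each block gets its own hash and trees when it is built, at a cost of at most one merge per point. A deletion updates one tree. Hence $t_u=O(\log n)$ and $t_q=O(\Lambda\log n)$. This proves item 1 of Theorem 1.1 for $\Gamma\ge9$. For $\Gamma<9$, the trivial bound $t_q\le n$ suffices.

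### 3.2 The Lower Bounds

**Lemma 3.5 (Fixed Families).** *Let $\mathcal F$ be a family of subsets of $X$, and let $U:=\sum_{S\in\mathcal F}|S|/|X|$. Suppose that for each $q\in X$, the indicator of a set satisfying (1) is a combination of $Q(q)$ members of $\mathcal F$ with coefficients $\pm1$. If $Q$ is the average of $Q(q)$, then $UQ\ge\tau_\Gamma(X)^2$.*

*Proof.* The answers form a matrix $M=AB$, where $A$ holds the coefficients and $B$ is the incidence matrix of $\mathcal F$. We have $\|A\|_F^2=Q|X|$ and $\|B\|_F^2=U|X|$. ∎

So for a fixed family of stored sets, even subtraction does not help. The next lemma treats arbitrary structures in our model.

**Lemma 3.6 (Dynamic Structures).** *Every range structure that can hold $X$ has $t_ut_q\ge\tau_\Gamma(X)^2/16$.*

*Proof.* Insert $X$ and then perform $T$ independent steps. Each step picks a uniformly random $x\in X$. With probability $p:=t_q/(t_u+t_q)$ it deletes and reinserts $x$, and otherwise it queries $x$. The expected number of merges is at most $|X|t_u+cT$, where
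$$c:=2pt_u+(1-p)t_q=3pt_u=3(1-p)t_q.$$

Call a summary *live* if it consists of distinct current tokens. Let $\mathcal F_j$ be the family of live summaries before step $j$. Let $Q_j(q)$ be the least number of disjoint members of $\mathcal F_j$ whose union satisfies (1). Define the averages $U_j$ and $Q_j$ as in Lemma 3.5, so that always $U_jQ_j\ge\tau_\Gamma(X)^2$.

Conditioned on the past, step $j$ kills $pU_j$ live summaries in expectation. Each summary dies at most once, and it was created by an insertion or a merge. Therefore
$$p\,\mathbb E\sum_jU_j\le|X|(1+t_u)+(c+p)T.$$

Every summary that contributes to a valid answer is live and contributes once. Thus a query $q$ at step $j$ performs at least $Q_j(q)-1$ merges, and
$$(1-p)\,\mathbb E\sum_j(Q_j-1)\le|X|t_u+cT.$$

By Cauchy–Schwarz, $T^2\tau_\Gamma(X)^2\le\mathbb E\sum_jU_j\cdot\mathbb E\sum_jQ_j$. Letting $T\to\infty$ gives $\tau_\Gamma(X)^2\le(3t_u+1)(3t_q+1)\le16t_ut_q$. ∎

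Lemmas 3.3 and 3.6 prove item 2 of Theorem 1.1. Lemmas 3.4 and 3.6 give $t_ut_q\ge10^{-4}\kappa^{d-2}$, where for even $d$ we work in a hyperplane. Since $\kappa\le3$, this proves item 2 of Theorem 1.2.

**Remark 3.7.** If each answer is valid only with probability $2/3$, the lower bounds lose a factor $O(\log^2n)$. Validity can be checked without merges. So one can run $O(\log n)$ independent copies and answer by brute force when all of them fail.

## 4 Consistent Hashing

### 4.1 Proof of Lemma 3.1

**Roadmap.** We first find a scale at which half of the points have low-dimensional neighborhoods. We use it to find one bucket with a small boundary, and then carve out buckets repeatedly.

Let $X$ be the given set, and fix a nonempty $Y\subseteq X$. Put $I:=\lfloor\log\Gamma\rfloor-2\ge1$ and $D:=12\ln n/I$.

**Claim 4.1 (Good Scale).** *There are $r\in\{2,4,\dots,2^I\}$ and $Y'\subseteq Y$ with $|Y'|\ge|Y|/2$ such that the following holds. For all $x\in Y'$ and integers $j\ge0$, the set $\mathrm{Ball}_{Y'}(x,r)$ is covered by at most $\exp(2^jD)$ balls of radius $2^{1-j}r$ centered in it.*

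*Proof.* For $y\in Y$ and $1\le i\le I$, let
$$c_i(y):=\sum_{j\ge0}2^{-j}\ln\frac{|\mathrm{Ball}_Y(y,2^{i+2})|}{|\mathrm{Ball}_Y(y,2^{i-j})|}.$$
For each $j$, the sum of the logarithms over $i$ telescopes to at most $(j+2)\ln n$. Hence $\sum_ic_i(y)\le6\ln n$, and for some $i$ the average of $c_i$ over $Y$ is at most $D/2$. Let $r:=2^i$ and $Y':=\{y\in Y:c_i(y)\le D\}$. Markov's inequality gives $|Y'|\ge|Y|/2$.

For $y\in\mathrm{Ball}_{Y'}(x,r)$ we have
$$\mathrm{Ball}_Y(y,2^{-j}r)\subseteq\mathrm{Ball}_Y(x,2r)\subseteq\mathrm{Ball}_Y(y,4r).$$
Since $c_i(y)\le D$, the first ball holds at least an $\exp(-2^jD)$ fraction of the second. Take a maximal subset of $\mathrm{Ball}_{Y'}(x,r)$ with pairwise distances above $2^{1-j}r$. The balls of radius $2^{-j}r$ around its points are disjoint, so it has at most $\exp(2^jD)$ points. By maximality it gives the cover. ∎

**Claim 4.2 (One Bucket).** *There is a number $\Lambda_0=O(\sqrt{\log n})\cdot n^{O(1/(\Gamma\sqrt{\log\Gamma}))}$, depending only on $n$ and $\Gamma$, such that every nonempty $Z\subseteq Y'$ contains a nonempty set $S$ of diameter at most $\Gamma$ with*
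$$|\{x\in Z:\mathrm{dist}(x,S)\le2\}|\le\Lambda_0|S|.$$

*Proof.* Let $(G_x)_{x\in Y'}$ be the centered Gaussian process with covariance $\exp(-8\|x-y\|^2/\Gamma^2)$. Then $\mathbb E(G_x-G_y)^2\le16\|x-y\|^2/\Gamma^2$. By Claim 4.1 and Dudley's inequality, every $x\in Y'$ satisfies
$$\mathbb E\max_{\mathrm{Ball}_{Y'}(x,r)}G\le w,\qquad\text{where } w=\frac{O(1)}\Gamma\sum_{j\ge0}2^{-j}r\sqrt{2^jD}=O\Big(\frac{r\sqrt D}{\Gamma}\Big).$$

Let $h:=6\sqrt{\ln n}$. Define $A:=\{x\in Z:G_x\ge h\}$ and $A_\rho:=\{x\in Z:\mathrm{dist}(x,A)\le\rho\}$. The Borell–TIS inequality gives
$$\mathbb E|A_r|\le|Z|\,e^{-h^2/2+hw}.\tag{2}$$
(If $h<w$, this bound is trivial.)

Each $x\in Z$ lies in $A$ with probability at least $e^{-h^2/2}/(4h)$. If $\|x-y\|>\Gamma/2$, then $G_x+G_y$ has variance at most $8/3$, so $\Pr[x,y\in A]\le e^{-3h^2/4}=n^{-9}e^{-h^2/2}$. A union bound over such pairs yields
$$\mathbb E\big[|A|\cdot\mathbf 1_{\mathrm{diam}(A)\le\Gamma/2}\big]\ge|Z|e^{-h^2/2}\Big(\frac1{4h}-\frac1{2n^7}\Big)\ge\frac{|Z|e^{-h^2/2}}{8h}.\tag{3}$$

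By (2) and (3), some outcome has $A\ne\emptyset$, $\mathrm{diam}(A)\le\Gamma/2$ and $|A_r|\le8he^{hw}|A|$. For this outcome, some $\rho\in\{0,2,\dots,r-2\}$ satisfies
$$\frac{|A_{\rho+2}|}{|A_\rho|}\le(8he^{hw})^{2/r}\le8h\exp\Big(O\Big(\frac{\ln n}{\Gamma\sqrt I}\Big)\Big)=:\Lambda_0.$$
Take $S:=A_\rho$. Its diameter is at most $\Gamma/2+2r\le\Gamma$. ∎

**The Construction.** Start with $Y=X$ and proceed in rounds. In each round, apply Claim 4.1 to $Y$ and set $Z:=Y'$. While $Z\neq\emptyset$, make the set $S$ of Claim 4.2 a bucket, and remove from $Z$ all points within distance $2$ of $S$. At the end of the round, remove the new buckets from $Y$.

A round places at least $|Y|/(2\Lambda_0)$ points in buckets, so there are $O(\Lambda_0\log n)$ rounds. Buckets from the same round are at distance more than $2$ from each other, so a unit ball meets at most one of them. ∎

### 4.2 Proof of Lemma 3.2

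We use the random covering argument of Erdős and Rogers [ER62]. Let $\alpha:=(\Gamma-1)/2$ and $\beta:=\alpha+1=\kappa\alpha\le3\alpha$. On the torus of side $10\alpha$, take a grid $N$ of $(10d^2)^d$ points, so that every point is within $\alpha/d$ of $N$.

Sample centers from a Poisson process with mean $\mu:=2\ln|N|$ in a ball of radius $(1-1/d)\alpha$. A ball of radius $(1+1/d)\beta$ then has mean at most $8\kappa^d\mu$. Fix a grid point. The smaller ball around it is empty with probability $|N|^{-2}$. The larger ball has more than $24\kappa^d\mu$ centers with probability at most $|N|^{-2}$. Hence some outcome avoids both events at all grid points.

Extend these centers periodically to $\mathbb R^d$, and hash each point to a nearest center. Every bucket lies within distance $\alpha$ of its center. A bucket that meets $\mathrm{Ball}(q,1)$ has its center in $\mathrm{Ball}(q,\beta)$, and this ball contains at most $24\kappa^d\mu$ centers. ∎

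## 5 A Hard Set of $n$ Points

**Roadmap.** This section proves Lemma 3.3. We define the point set and state three claims about it. We derive the lemma in Section 5.1 and prove the claims in Section 5.2.

**The Construction.** Let $m:=\max\{64,\lceil\log\Gamma\rceil+2\}$, and let $s$ be the least even integer that is at least $16\Gamma/\sqrt m$. Then $s\le32\Gamma/\sqrt m\le2^m$.

Let $\mathcal G$ be the graph obtained by dividing each edge of the cube $[0,s]^m$ into $s$ unit segments. Let $E\subseteq\mathbb R^m$ be the set of midpoints of these segments, so $|E|=sm2^{m-1}\le2^{3m}$.

Let $b:=\lfloor\log n/(3m)\rfloor$. If $b=0$, then $\log n=O(\log\Gamma)$ and a single point proves the lemma. Otherwise define
$$X:=\frac1{2\sqrt b}\,E^b\subseteq\mathbb R^{mb}.$$
This set has at most $n$ points, and $mb\le\log n$.

Consider the following walk on $E$. Choose a random endpoint of the current segment, and then a random segment at that endpoint. Its transition matrix is $P(e,e')=\sum_{v\in e\cap e'}\frac1{2\deg v}$. This matrix is symmetric, and one step moves a midpoint by at most $1$. We write the eigenvalues of $P$ as $\cos\theta$, and call $\theta\in[0,\pi]$ a *frequency*.

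**Claim 5.1 (Small Balls).** *For every $q\in X$, we have $|\mathrm{Ball}_X(q,\Gamma)|\le2^{-mb/2}|X|$.*

**Claim 5.2 (Few Low Frequencies).** *Counted with multiplicity, $P$ has at most $2^{m/16}$ frequencies $\theta\le\frac1{16s}$.*

**Claim 5.3 (Discrete Wave).** *For every $a>0$, there is a real trigonometric polynomial*
$$p(\theta)=\sum_{t\in\mathbb Z_{\ge0}^b,\ \|t\|\le2\sqrt b}c_t\prod_{i=1}^b\cos(t_i\theta_i)$$
*such that $|p(\theta)|\le p(0)=\cosh(a\sqrt b)$ everywhere, and $|p(\theta)|\le1$ for all $\theta\in[0,\pi]^b$ with $\|\theta\|\ge a$.*

### 5.1 Proof of Lemma 3.3

Apply Claim 5.3 with $a:=\sqrt b/(160s)$, and let $\lambda:=p(0)=\cosh\frac b{160s}$. With $T_j$ denoting the Chebyshev polynomials, define the symmetric matrix
$$W:=\sum_tc_t\,T_{t_1}(P)\otimes\dots\otimes T_{t_b}(P),$$
indexed by $X$.

The matrix $T_j(P)$ vanishes on pairs at distance more than $j$. Since $\|t\|\le2\sqrt b$, the matrix $W$ vanishes on pairs of $X$ at distance more than $1$. Also $W\mathbf 1=\lambda\mathbf 1$. Hence every answer matrix $M$ satisfies
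$$\langle W,M\rangle=\lambda|X|.\tag{4}$$

Fix an orthonormal eigenbasis of $P$. Its tensor products diagonalize $W$, with eigenvalues $p(\theta_1,\dots,\theta_b)$. Call such a product *low* if $\|\theta\|<a$. A low product has at most $b/100$ coordinates with $\theta_i>\frac1{16s}$. By Claim 5.2, the number of low products is at most
$$2^b\cdot2^{3mb/100}\cdot2^{mb/16}\le2^{mb/8}.$$

Split the spectral decomposition accordingly as $W=W_{\rm low}+W_{\rm high}$. Then $\|W_{\rm high}\|\le1$ and $\|W_{\rm low}\|_F\le\lambda2^{mb/16}$. Claim 5.1 gives $\|M\|_F\le2^{-mb/4}|X|$. By (4),
$$\lambda|X|\le\|W_{\rm high}\|\|M\|_*+\|W_{\rm low}\|_F\|M\|_F\le\|M\|_*+\tfrac12\lambda|X|.$$

Thus $\tau_\Gamma(X)\ge\lambda/2\ge\frac14e^{b/(160s)}$. Finally, $b\ge\frac{\log n}{6m}$, $s\le\frac{32\Gamma}{\sqrt m}$ and $m=O(\log\Gamma)$, so $b/s=\Omega\big(\frac{\log n}{\Gamma\sqrt{\log\Gamma}}\big)$. ∎

### 5.2 Deferred Proofs

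**Proof of Claim 5.1.** We work in the unscaled set $E^b$, where the radius is $2\Gamma\sqrt b$. Round each point to its nearest corner in $\{0,s\}^{mb}$, which is unique because $s$ is even. Rounding moves a point by at most $s\sqrt b/2$, and it maps the uniform distribution to the uniform distribution.

Two points within distance $2\Gamma\sqrt b$ round to corners within distance $(2\Gamma+s)\sqrt b\le s\sqrt{mb}/4$. Such corners differ in at most $mb/16$ coordinates. By Hoeffding's inequality, the fraction of corners this close to a given one is at most $e^{-2(7/16)^2mb}\le2^{-mb/2}$. ∎

**Proof of Claim 5.2.** The matrix $P$ is the product of a segment-to-vertex step and a vertex-to-segment step. The product in the other order is $(\mathrm{Id}+P_{\mathcal G})/2$, where $P_{\mathcal G}$ is the simple random walk on $\mathcal G$. The two products have the same nonzero eigenvalues, with multiplicity.

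So a frequency $\theta\le\frac1{16s}$ corresponds to an eigenvalue $\cos\omega$ of $P_{\mathcal G}$, with $\omega\in[0,\pi]$ and $\cos\theta=\cos^2(\omega/2)\le\cos(\omega/2)$. This gives $\omega\le2\theta\le\frac1{8s}$.

Let $g$ be an eigenfunction of $P_{\mathcal G}$ with $0<\omega\le\frac1{8s}$. On the path from a corner $u$ to an adjacent corner $v$, the eigenvalue recurrence forces the value at position $i$ to be
$$\frac{g(u)\sin((s-i)\omega)+g(v)\sin(i\omega)}{\sin(s\omega)}.$$
Hence $g$ is determined by its values at the corners. The eigenvalue equation at $u$ becomes $\frac1m\sum_{v\sim u}g(v)=\cos(s\omega)g(u)$.

Thus the restriction of $g$ to the corners is an eigenfunction of the hypercube walk. The eigenvalues of that walk are $1-2j/m$, with multiplicities $\binom mj$. Here $2j/m\le(s\omega)^2/2$, so $1\le j\le m/256$, and distinct $\omega$ give distinct $j$. The value $\omega=0$ has multiplicity one. The total is at most $\sum_{j\le m/256}\binom mj\le(256e)^{m/256}\le2^{m/16}$. ∎

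**Proof of Claim 5.3.** For $\xi\in\mathbb R^b$, let
$$k(\xi):=\cos\Big(\sqrt b\sqrt{\|\xi\|^2-a^2}\Big),\qquad\psi(\xi):=\prod_{i=1}^b\Big(\frac{\sin(\xi_i/2)}{\xi_i/2}\Big)^2.$$
Both are Fourier transforms of distributions supported in $\mathrm{Ball}(0,\sqrt b)$. For $k$ this is Fact 2.3, and $\psi$ is the transform of $\prod_i\max(0,1-|x_i|)$. Hence the integrable function $k\psi$ has a continuous inverse transform supported in $\mathrm{Ball}(0,2\sqrt b)$. Define
$$p(\theta):=\sum_{z\in\mathbb Z^b}k(\theta+2\pi z)\,\psi(\theta+2\pi z).$$
The Fourier coefficients of $p$ are the values of that inverse transform at integer points. Since $p$ is continuous, real, and even in each variable, it has the stated form.

The weights $\psi(\theta+2\pi z)$ are nonnegative and sum to $1$. So $p(\theta)$ is a convex combination of the values $k(\theta+2\pi z)$, and $p(0)=k(0)=\cosh(a\sqrt b)$. We have $|k|\le k(0)$ on $\mathbb R^b$, and $|k(\xi)|\le1$ when $\|\xi\|\ge a$. The claim follows because $\|\theta+2\pi z\|\ge\|\theta\|$ for $\theta\in[0,\pi]^b$. ∎

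## 6 A Hard Set in $\mathbb R^d$

**Roadmap.** We reduce Lemma 3.4 to an extremal problem in Fourier analysis in Section 6.1, and solve that problem in Section 6.2.

For $f(x)=\int F(\xi)e^{i\langle x,\xi\rangle}d\xi$, let $\|f\|_A:=\|F\|_1$. This norm is invariant under dilation. It does not increase under averaging over rotations or under convolution with a probability density.

**Lemma 6.1 (Flat Functions).** *Let $d\ge5$ be odd and $\Gamma>1$. If a smooth $f:\mathbb R^d\to\mathbb R$ equals $1$ on a neighborhood of $\mathrm{Ball}(0,1)$ and vanishes outside $\mathrm{Ball}(0,\Gamma)$, then*
$$\|f\|_A\ge\frac19\Big(\frac{\Gamma+1}{\Gamma-1}\Big)^{(d-1)/2}.$$

### 6.1 Proof of Lemma 3.4

Let $\Omega:=[0,4d)^d$ and $\Omega^+:=[-1,4d+1)^d$. Put $\eta:=\frac1{10d}$ and $\delta:=\eta/d$, and take $X:=\delta\mathbb Z^d\cap\Omega^+$. Then $|X|=\mathrm{vol}(\Omega^+)/\delta^d\le(50d^3)^d$.

Let $M=AB$ be an answer matrix, factored so that $\|A\|_F\|B\|_F=\|M\|_*$. Write $[y]$ for $y$ rounded down to the grid. Let $u(y)$ be row $[y]$ of $A$ for $y\in\Omega^+$, and let $v(y)$ be column $[y]$ of $B$ for $y\in\Omega$. Both functions are zero elsewhere. Define
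$$f_0(z):=\frac1{\mathrm{vol}(\Omega)}\int\langle u(y+z),v(y)\rangle\,dy.$$

Rounding changes a distance by at most $\delta\sqrt d\le\eta$. Hence $f_0(z)=1$ for $\|z\|\le1-\eta$, and $f_0(z)=0$ for $\|z\|>\Gamma+\eta$. By Plancherel and Cauchy–Schwarz,
$$\|f_0\|_A\le\frac{\|u\|_2\|v\|_2}{\mathrm{vol}(\Omega)}\le\frac{\mathrm{vol}(\Omega^+)}{\mathrm{vol}(\Omega)}\cdot\frac{\|M\|_*}{|X|}\le\sqrt e\,\frac{\|M\|_*}{|X|}.$$

Convolve $f_0$ with a smooth density supported in $\mathrm{Ball}(0,\eta)$, and dilate by $1/(1-3\eta)$. The result satisfies the hypothesis of Lemma 6.1 with gap $\frac{\Gamma+2\eta}{1-3\eta}\le(1+5\eta)\Gamma$. This change of gap lowers $\ln\frac{\Gamma+1}{\Gamma-1}$ by at most $\frac{10\eta\Gamma}{\Gamma^2-1}\le\frac1d$. Therefore $\|M\|_*/|X|\ge\frac1{9e}\kappa^{(d-1)/2}\ge\frac1{25}\kappa^{(d-1)/2}$. ∎

### 6.2 Proof of Lemma 6.1

We may assume that $f$ is radial. Then $F$ is real and radial, and we write $F(\xi)=F(\|\xi\|)$. By the Paley–Wiener theorem, this profile extends to an even entire function with
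$$|F(z)|\le c_j(1+|z|)^{-j}e^{\Gamma|\mathrm{Im}\,z|}\qquad\text{for every }j.\tag{5}$$

**Riccati–Bessel Functions.** Write $d=2\ell+3$ with $\ell\ge1$. Let $S(z):=zj_\ell(z)$ and $C(z):=-zy_\ell(z)$, where $j_\ell$ and $y_\ell$ are the spherical Bessel functions. We use four standard facts [DLMF, §§10.49, 10.50, 10.53].

- **(a)** $H_\pm:=C\pm iS$ equals $e^{\pm iz}$ times a polynomial of degree $\ell$ in $1/z$.
- **(b)** $z^{-\ell-1}S(z)$ and $z^\ell C(z)$ are even entire functions. Their values at $0$ are $1/(2\ell+1)!!$ and $(2\ell-1)!!$.
- **(c)** $S'C-SC'=1$.
- **(d)** $N:=S^2+C^2$ is a polynomial of degree $\ell$ in $z^{-2}$ with positive coefficients.

Let $\alpha:=(\Gamma-1)/2$ and $\beta:=(\Gamma+1)/2$, so that $\beta-\alpha=1$ and $\beta+\alpha=\Gamma$. Define
$$g_1(z):=S'(\alpha z)C(\beta z),\qquad g_2(z):=C'(\alpha z)S(\beta z).$$
By (b), both functions are even and entire, and
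$$g_1(0)>0,\qquad -g_2(0)=\frac{\ell}{2\ell+1}\Big(\frac\beta\alpha\Big)^{\ell+1}\ge\frac13\Big(\frac\beta\alpha\Big)^{(d-1)/2}.\tag{6}$$
We abbreviate $\int_{\mathbb R^d}F(\xi)g(\|\xi\|)\,d\xi$ by $\langle F,g\rangle$.

**Step 1: The difference of $g_1$ and $g_2$.** We have
$$2i(g_1-g_2)(z)=H_+'(\alpha z)H_-(\beta z)-H_-'(\alpha z)H_+(\beta z).$$
By (a), $|(g_1-g_2)(z)|$ is at most a constant times $e^{|\mathrm{Im}\,z|}$. By Fact 2.3, $(g_1-g_2)(\|\xi\|)$ is the transform of a distribution $K$ supported in the unit ball. Since $f=1$ near that ball,
$$\langle F,g_1-g_2\rangle=K(f)=K(1)=g_1(0)-g_2(0).\tag{7}$$

**Step 2: The sum of $g_1$ and $g_2$.** Consider $\Phi(z):=F(z)z^{d-1}H_+'(\alpha z)H_+(\beta z)$. The product of the last two factors has a pole of order $2\ell+1<d-1$ at $0$, so $\Phi$ is entire. By (a) and (5), it decays faster than $|z|^{-2}$ in the closed upper half-plane. Cauchy's theorem gives $\int_{\mathbb R}\Phi=0$.

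On the real line, $\mathrm{Im}\,\Phi(r)=F(r)r^{d-1}(g_1+g_2)(r)$, which is an even function. Passing to polar coordinates, we obtain
$$\langle F,g_1+g_2\rangle=0.\tag{8}$$

**Step 3: Bounding $g_1$.** On $(0,\infty)$, write $H_+=\sqrt N e^{i\vartheta}$ with $\vartheta(0+)=0$, which is possible by (b). By (c), $\vartheta'=1/N$. Differentiating $S=\sqrt N\sin\vartheta$ gives
$$\sqrt N\,S'=\tfrac12N'\sin\vartheta+\cos\vartheta.$$

By (d), $N$ is log-convex and $N'<0$. Fix $t>0$ and let $\gamma:=|N'(t)|/N(t)$. Then $N(y)\ge N(t)e^{\gamma(t-y)}$ for $0<y\le t$, so
$$0\le\vartheta(t)=\int_0^t\frac{dy}{N(y)}\le\frac1{\gamma N(t)}=\frac1{|N'(t)|}.$$
Hence $\sqrt N|S'|\le3/2$. For $r>0$ we also have $|C(\beta r)|\le\sqrt{N(\beta r)}\le\sqrt{N(\alpha r)}$. It follows that $|g_1(r)|\le3/2$.

Adding (7) and (8), and using (6), we conclude that
$$\frac13\Big(\frac\beta\alpha\Big)^{(d-1)/2}\le2\langle F,g_1\rangle\le3\|f\|_A.\qquad∎$$
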